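# Constant-Factor Age-of-Information Trajectory Planning for Independent Aerial Vehicles in Online FL

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aerial connected vehicle (ACV) in online federated learning (FL) must keep revisiting its data clusters, some much more often than others. We determine, up to a universal constant, which ages of information one ACV can sustain on an arbitrary finite metric, for both hard deadlines and time averages. A deterministic polynomial-time planner attains these ages. In particular, we obtain a constant-factor approximation for the min-max weighted latency problem, also called continuous bamboo garden trimming. To our knowledge, the best previous factor was logarithmic. For $U$ cooperating ACVs with hard deadlines, our factor is $O(U^2)$, independent of the weights and the number of clusters. We then consider online FL in which each ACV senses its own clusters, drift rates are known, and the server holds an approximately stationary point of the onboard objective. Up to the server's tolerance, independent planning gives a worst-case time-averaged gradient norm within a constant factor of that of every deterministic scheme, including adaptive and coordinated ones.

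## I. Introduction

An ACV trains on what it saw during its last visit to each data cluster. When the data drift, the quality of the model depends on how long ago those visits took place, that is, on the age of information (AoI). Fast-changing clusters need frequent visits, but all clusters compete for the same flight time.

Pervej *et al.* [1] brought this issue into online aerial FL. Their independently owned ACVs plan trajectories for fresh data by maximizing a logarithmic utility of cluster priorities. The planning problem has no speed limit and is solved by successive linearization without an approximation guarantee. The accompanying convergence bound takes the distribution shift as given. This leaves two basic questions. How fresh can a vehicle of bounded speed keep its dataset? Can a nearly optimal trajectory be found efficiently?

### A. State-of-the-Art Trajectory Solutions

Aerial trajectories for learning and freshness have been designed by local optimization [2], multi-agent learning [3], and greedy weighted-age rules [4]. For general graphs, Tripathi, Talak, and Modiano [5] approximate the weighted average age within a factor proportional to the mixing time of a random walk. That factor can grow polynomially with the size of the graph.

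Hard deadlines have been studied under several names. For $C$ sites, Alamdari, Fata, and Smith [6] showed that minimizing the maximum weighted revisit time is APX-hard. They gave approximation factors $O(\log C)$ and $O(\log\varrho)$, where $\varrho$ is the ratio of the largest weight to the smallest. The same orders are known for continuous bamboo garden trimming [7], and a logarithmic factor is known for replenishment with fixed turnover times on general metrics [8]. For $U$ vehicles, Afshani *et al.* [9] obtained $O(U^2\log\varrho)$. A later refinement [10] improves the dependence on $U$ but keeps the logarithm. Bosman and Olver [11] obtained a doubly logarithmic factor for inventory routing, which minimizes total cost without limiting the length of each tour.

### B. Research Gaps and Our Contributions

The logarithm arises from grouping sites by urgency and paying for each group separately. A good trajectory can serve many groups at once, because less urgent sites may lie along the way to more urgent ones. Randomly sampled tours retain this sharing, but they occasionally miss deadlines. We show how to retain the sharing and meet every deadline.

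1. We round a cut relaxation into a periodic sequence of short tours with only a constant loss (Theorem 1). Consequently, any *average* ages achieved by a fleet can be turned into *hard deadlines*, at the cost of an additive diameter and a constant factor (Theorem 2).
2. For one ACV, we characterize the feasible deadlines and the feasible average ages up to a constant in every coordinate (Theorem 3). This gives constant-factor approximations for the objectives of [6], [7] and the average-age objective of [5]. For the deadlines of $U$ cooperating ACVs, the factor is $O(U^2)$.
3. When each ACV has its own clusters and computation is not the bottleneck, these results determine the deterministic minimax time-averaged error of online aerial FL up to a constant (Theorem 4).

We use three established tools: power-of-two periods from pinwheel scheduling [12], arborescence packing [13], [14], and Euler partitions [15]. Our choice of radii resembles Vitali's covering argument and the facility-location radii of Mettu and Plaxton [16]. The new step is a sweep that assigns each site to a single acyclic flow at constant total loss. Routes within such a flow can be recombined to space the visits evenly.

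## II. System Model

### A. General System Model

Let $\mathcal C$ be a set of $C\ge2$ data clusters, called *sites*. The minimum flight times form a metric $d$ on $\mathcal C$ with diameter $D$. This includes Euclidean layouts, layouts with obstacles, and shortest-path metrics of graphs.

The trajectory of one ACV is a family of closed sets $\mathcal T_c\subseteq[0,\infty)$ of visit times such that

$$|t-t'|\ge d(b,c)\qquad\text{for all }t\in\mathcal T_b,\ t'\in\mathcal T_c. \tag{1}$$

For a cooperating fleet, $\mathcal T_c$ is the union of the vehicles' visit sets. The age of site $c$ is

$$A_c(t)=t-\max\big(\{0\}\cup(\mathcal T_c\cap[0,t])\big).$$

Its maximum age and average age are

$$\hat A_c=\limsup_{t\to\infty}A_c(t),\qquad \bar A_c=\limsup_{T\to\infty}\frac1T\int_0^TA_c(t)\,dt .$$

**Definition 1.** A vector $\mathbf a\in[0,\infty)^{\mathcal C}$ is *deadline-feasible* for $U$ ACVs if some fleet trajectory has $\hat A_c\le a_c$ for all $c$. It is *average-feasible* if some fleet trajectory and some horizons $T_j\to\infty$ satisfy $\limsup_jT_j^{-1}\int_0^{T_j}A_c\le a_c$ for all $c$.

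Deadline feasibility implies average feasibility. Algorithmic inputs are positive rationals, and running times are polynomial in their encoding length and $U$. Operations on vectors are coordinatewise. The letter $K$ denotes a universal constant, which may differ between statements.

### B. Data Drift Model

For the learning result, ACV $u$ has its own sites and metric, as in [1]. At time $t$, its site $c$ contributes a $\beta$-smooth loss $f^t_{u,c}$ that is bounded below. Aggregation weights and time-varying class weights are included in this loss. The global objective is $F^t=\sum_u\sum_cf^t_{u,c}$.

**Assumption 1** (Bounded drift). There are known rates $\phi_{u,c}>0$ such that

$$\|\nabla f^t_{u,c}(\mathbf w)-\nabla f^{t'}_{u,c}(\mathbf w)\|\le\phi_{u,c}|t-t'|\qquad\text{for all }\mathbf w,t,t'.$$

This is a per-site, continuous-time version of the distribution shift in [1]. An ACV observes the current loss of each of its sites at time $0$ and at every visit. A *deterministic scheme* chooses all trajectories and a model $\mathbf w^t$ from the observations made so far. Its errors are

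$$\mathcal E_{\rm avg}=\limsup_{T\to\infty}\frac1T\int_0^T\|\nabla F^t(\mathbf w^t)\|\,dt,\qquad \mathcal E_{\max}=\limsup_{t\to\infty}\|\nabla F^t(\mathbf w^t)\|.$$

### C. Trajectory Optimization

Fix a root $o\in\mathcal C$ and desired visit rates $\mathbf p$. Let $y_{bc}$ be the rate at which the arc from $b$ to $c$ is flown. Define

$$
\begin{aligned}
\Lambda_o(\mathbf p)=\min_{\mathbf y\ge0}\quad&\sum\nolimits_{b,c}d(b,c)\,y_{bc}\\
\text{subject to}\quad&\mathrm C_1:\ \sum\nolimits_b y_{bc}=\sum\nolimits_b y_{cb}&&\forall c,\\
&\mathrm C_2:\ \sum\nolimits_{b\notin S,\,e\in S}y_{be}\ge p_c&&\forall c\in S\subseteq\mathcal C\setminus\{o\}.
\end{aligned}\tag{2}
$$

Constraint $\mathrm C_1$ balances arrivals and departures. Constraint $\mathrm C_2$ requires every region without the root to be entered as often as its most demanding site needs. By max-flow min-cut, (2) has a polynomial-size formulation. The function $\Lambda_o$ is continuous, monotone, convex, and positively homogeneous.

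## III. Constant-Factor Trajectory Planning Algorithm

### A. Proposed Algorithm

The algorithm receives periods $\tau_c\in\{1,2,4,\dots\}$, measured in rounds. It constructs one closed tour from $o$ for each round. Site $c$ must be visited in every *aligned block* $\{j\tau_c,\dots,(j+1)\tau_c-1\}$.

Let $H$ be the least power of two with $H\ge C$. Replace $\tau_c$ by $\min\{\tau_c,H\}$ and put $p_c=1/\tau_c$. Order the sites by nondecreasing period, with $o$ first. For $c\ne o$, let $\rho_c$ be the distance from $c$ to its nearest predecessor. Thus,

$$b\text{ precedes }c\quad\Longrightarrow\quad d(b,c)\ge\rho_c. \tag{3}$$

#### 1) Fractional tours

We use the following theorem of Bang-Jensen, Frank, and Jackson [13], in the polynomial-time weighted form of Post and Swamy [14].

**Packing theorem.** *Let a digraph have nonnegative rational arc weights, with weighted in-degree at least weighted out-degree at every vertex except $o$. In polynomial time, one can find a probability distribution on out-arborescences rooted at $o$, not necessarily spanning, with two properties. Each arc is used with probability at most its weight. Each vertex $c$ is included with probability at least the minimum of $1$ and the maximum $o$–$c$ flow.*

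Apply this theorem to an optimal solution of (2), and then double and shortcut each arborescence. We obtain closed tours $P_\omega$ from $o$, piecewise constant in $\omega\in[0,1]$, with

$$X:=\int_0^1|P_\omega|\,d\omega\le2\Lambda_o(\mathbf p). \tag{4}$$

For each $c\ne o$, choose a set $\Omega_c$ of measure $p_c$ such that $P_\omega$ visits $c$ for all $\omega\in\Omega_c$.

Embed the sites isometrically in $\ell_\infty^C$ by $c\mapsto(d(c,b))_b$. Regard the tours as polygonal curves parameterized by arc length, and write $B(c,r)$ for a closed ball. For $\omega\in\Omega_c$ and $0\le s\le\rho_c$, let $\theta_c(\omega,s)$ be the first parameter, starting from the visit to $c$, at which $P_\omega$ is at distance $s$ from $c$. It exists because the tour ends at $o$.

#### 2) Parent selection

A *marker* is a triple $(c,\omega,s)$. It has *owner* $c$, *level* $s$, and location $P_\omega(\theta_c(\omega,s))$. Markers represent portions of tours that other sites may use.

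> **Algorithm 1: Parent Selection**
>
> Initially, no site is open and there are no markers.
>
> For $\lambda=D/8,\ D/16,\ \dots,\ D/(8H)$, examine in turn each unopened $c\ne o$ with $8\lambda\le\rho_c$:
>
> 1. Look for an owner $b$ and a level $s$ such that the set of $\omega$ for which $(b,\omega,s)$ is live and located in $B(c,4\lambda)$ has measure at least $p_c/16$.
> 2. If they exist, choose a subset $E$ of that set with measure $p_c/16$. Make $(b,s,E)$ the *record* of $c$, replacing any earlier record.
> 3. Otherwise, *open* $c$ with radius $r_c=\lambda$. Kill all live markers in $B(c,4r_c)$. Then create live markers $(c,\omega,s)$ for all $\omega\in\Omega_c$ and $0\le s\le r_c$.
>
> Set $r_c=D/(16H)$ for each $c\ne o$ that was never opened.

Records remain in force even when their markers are killed. If the final record of $c$ is $(b,s_c,E_c)$, its *parent* is $b$. If $c$ has no record, its parent is its nearest predecessor, and we set $s_c=0$. We *rank* the children of each parent by increasing $s_c$, breaking ties in a fixed way.

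#### 3) Integral routing

For each parent $b$, allow arcs between $b$ and its children in both directions, and arcs from a child to any higher-ranked child. Choose a minimum-length multiset of these arcs in which each child $c$ has exactly $H/\tau_c$ incoming and $H/\tau_c$ outgoing arcs. This is a transportation problem.

#### 4) Balanced halving

Split the $H$ rounds recursively into halves. At each split, divide the visits of every site equally and the total length almost equally. Once a site has only one visit in a block, attach all routes of its children to that visit. Appendix A.3 gives the procedure.

### B. Performance Analysis

All proofs are in the supplementary materials.

**Theorem 1** (Rounding). *For every finite metric, root $o$, and power-of-two periods $\boldsymbol\tau$, the algorithm runs in deterministic polynomial time and returns $H<2C$ closed tours from $o$. Each has length at most*

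$$700\big(\Lambda_o(1/\boldsymbol\tau)+2D\big).$$

*When the tours are repeated cyclically, every site $c$ is visited in every aligned block of $\tau_c$ rounds.*

The bound does not depend on the number of distinct periods. This is what removes the logarithm.

**Theorem 2** (From averages to deadlines). *If $\mathbf a$ is average-feasible for $U$ ACVs, then, for every root $o$,*

$$\Lambda_o\big(1/(\mathbf a+D)\big)\le6U. \tag{5}$$

*Conversely, suppose (5) holds and $1\le V\le U$. In polynomial time, one can construct periodic trajectories for $V$ ACVs such that*

$$A_c(t)\le 23000\,\frac UV\,(a_c+D)\qquad\text{for all }c\text{ and }t.$$

The next theorem removes the additive diameter when the benchmark and the guarantee use the same notion of age.

**Theorem 3** (Achievable ages). *In each of the following settings, a deterministic polynomial-time algorithm takes $\mathbf a$ and either correctly reports that it is infeasible or returns periodic trajectories with the stated guarantee.*

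| | Vehicles | Feasibility notion | Guarantee for every site |
|---|---|---|---|
| (a) | one | deadline | $A_c(t)\le Ka_c$ for all $t$ |
| (b) | one | average | $\bar A_c\le Ka_c$ |
| (c) | $U$ | deadline | $A_c(t)\le KU^2a_c$ for all $t$ |

In (b), the trajectory is described by polynomially many tours and their launch periods.

**Corollary 1.** *Let $\phi_c>0$ be weights with sum $W$. For one ACV on any finite metric, each of the objectives*

$$\max_c\phi_c\hat A_c,\qquad\sum_c\phi_c\hat A_c,\qquad\prod_c\hat A_c^{\,\phi_c/W},\qquad\sum_c\phi_c\bar A_c$$

*has a deterministic polynomial-time constant-factor approximation. For the last objective, the guarantee holds against $\sum_c\phi_ca_c$ for every average-feasible $\mathbf a$. For $U$ ACVs, the first objective has an $O(U^2)$-approximation.*

**Remark 1.** The first objective is APX-hard [6]. For one ACV, only the value of the constant can therefore be improved, unless $\mathrm P=\mathrm{NP}$. The third objective is an age-based counterpart of the logarithmic fairness criterion in [1].

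**Remark 2.** Theorem 1 also gives a constant factor for the min-max replenishment problem of [8]. There, site $c$ must be visited at least once in every $t_c$ consecutive days, and the longest daily tour is minimized. If the optimum is $L$, averaging its tours gives $\Lambda_o(1/\mathbf t)\le L$, and also $D\le L$. Let $\tau_c$ be the largest power of two not exceeding $(t_c+1)/2$. Then visits are at most $2\tau_c-1\le t_c$ days apart, and $\tau_c>t_c/4$. Every tour has length at most $4200L$.

### C. Limitations and Future Works

The constants are large and have not been optimized, so the improvement over logarithmic factors is asymptotic. We assume symmetric flight times and fixed weights or drift bounds. We do not know whether the factor $U^2$ in Theorem 3(c) can be made constant in general. By Theorem 2, it can when all deadlines are at least $D$.

The learning result below isolates the error caused by stale data. It does not charge for computation, communication, or sampling noise. Its lower bounds concern deterministic schemes, and they do not cover a random flight plan that is hidden from the process generating the drift.

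## IV. Learning Results and Discussions

For ACV $u$ flying alone, let $G_u^{\rm avg}$ be the infimum of $\sum_c\phi_{u,c}a_c$ over average-feasible vectors. Define $G_u^{\max}$ in the same way over deadline-feasible vectors. The *onboard objective* at time $t$ is $\sum_u\sum_cf_{u,c}^{\,t-A_{u,c}(t)}$.

**Theorem 4** (Error floor of online aerial FL). *Consider the model of Section II-B. For the upper bounds, suppose that the onboard objective has gradient norm at most $\eta$ at $\mathbf w^t$ for all $t$.*

*(a) For any number of ACVs, every deterministic scheme has an instance with*

$$\mathcal E_{\rm avg}\ge\tfrac12\sum\nolimits_uG_u^{\rm avg}.$$

*If each ACV independently applies Corollary 1 to $\sum_c\phi_{u,c}\bar A_{u,c}$, then every instance has*

$$\mathcal E_{\rm avg}\le\eta+K\sum\nolimits_uG_u^{\rm avg}.$$

*(b) For one ACV, every deterministic scheme has an instance with $\mathcal E_{\max}\ge G^{\max}/K$. Applying Corollary 1 to $\sum_c\phi_c\hat A_c$ gives $\mathcal E_{\max}\le\eta+KG^{\max}$ on every instance.*

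The lower bounds use strongly convex quadratics, whereas the upper bounds allow non-convex losses. Thus, the floor is set by the layout and the drift rates, and additional training cannot remove it. In part (a), an ACV needs no information about the other owners' sites or trajectories. Coordination and adaptation can improve its worst-case guarantee by at most a constant factor.

## V. Conclusions

We characterized the ages that one ACV can sustain on any finite metric, up to a universal constant, and gave polynomial-time planners that attain them. The main step converts fractional visit rates into evenly spaced visits while preserving the flight shared by sites of different urgencies. In online FL with separately sensed clusters and known drift rates, the resulting independent plans match the deterministic minimax time-averaged staleness error up to a constant.

---

# Supplementary Materials

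## Appendix A: Proof of Theorem 1

In this appendix, $\tau_c$ denotes the capped period unless stated otherwise. Algorithm 1 has three immediate properties:

- An open site satisfies $r_c\le\rho_c/8$, and sites are opened in nonincreasing order of radius.
- If $c$ has a record, its final record was made at scale $2r_c$. The recorded markers therefore lie within distance $8r_c$ of $c$.
- If $c$ has no record, then $\rho_c<16r_c$. Indeed, it was either opened at its first eligible scale or never eligible.

### A.1 Bounding the radii

**Lemma 1.** *When $c$ is examined at scale $\lambda$, all live markers in $B(c,4\lambda)$ have the same owner, and this owner precedes $c$.*

*Proof.* Suppose $b$ owns such a marker. Since $r_b\ge\lambda$,

$$d(b,c)\le r_b+4\lambda\le5r_b<\rho_b.$$

By (3), $c$ cannot precede $b$, so $b$ precedes $c$. Hence $8\lambda\le\rho_c\le r_b+4\lambda$, which gives $r_b\ge4\lambda$.

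Suppose two different sites $b,b'$ own live markers in the ball, and $b'$ was opened later. The marker of $b$ survived that opening, so it lies outside $B(b',4r_{b'})$. The marker of $b'$ lies in $B(b',r_{b'})$. Their distance exceeds $3r_{b'}\ge12\lambda$, whereas $B(c,4\lambda)$ has diameter $8\lambda$. This is a contradiction. ∎

In particular, every parent precedes its children.

**Lemma 2.** *We have $R:=\sum_{c\ne o}r_cp_c\le2X+D/16$.*

*Proof.* Measure the markers of each owner by $d\omega\,ds$. Opening $c$ creates mass $r_cp_c$. By Lemma 1, the markers it kills have a single owner $b$. A marker at level $s$ is at distance $s$ from $b$, so the killed levels lie within $4r_c$ of $d(b,c)$. Since the test in Algorithm 1 failed, the killed set at each level has measure less than $p_c/16$. The killed mass is therefore at most

$$8r_c\cdot p_c/16=r_cp_c/2.$$

Thus, the final live mass is at least $\frac12\sum_{c\text{ open}}r_cp_c$.

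Now fix $\omega$. For an owner $c$, consider the parameters $\theta_c(\omega,s)$ of its final live markers. The map $\theta\mapsto d(c,P_\omega(\theta))$ is 1-Lipschitz and sends these parameters onto the live levels. The parameters thus have measure at least that of the levels.

These parameter sets are disjoint for different owners. Indeed, an opening kills all older markers in a ball that contains all the new ones. Hence the final live mass is at most $\int|P_\omega|\,d\omega=X$.

Finally, unopened sites contribute at most $CD/(16H)\le D/16$ to $R$. ∎

### A.2 Bounding the routing cost

**Lemma 3.** *The arcs chosen in the integral routing step have total length at most $H(336X+10D)$.*

*Proof.* Each arc occurs in at most one incoming constraint and at most one outgoing constraint. The constraint matrix is therefore totally unimodular. It suffices to construct a fractional solution of cost at most $336X+10D$ in which each child $c$ is entered and left at rate $p_c$.

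*Construction.* For an open site $b$ and $\omega\in\Omega_b$, list in rank order its recorded children $c_1,\dots,c_m$ with $\omega\in E_{c_i}$. Use the trip

$$b\to c_1\to\dots\to c_m\to b$$

with weight $16\,d\omega$. Each recorded child receives rate $16|E_c|=p_c$. For a child without a record, use the round trip from its parent at rate $p_c$. This costs at most $32r_cp_c$.

Put $\theta_0=\theta_b(\omega,0)$, $\theta_i=\theta_b(\omega,s_{c_i})$, and $z_i=P_\omega(\theta_i)$. The parameters $\theta_i$ are nondecreasing, and $d(z_i,c_i)\le8r_{c_i}$. By the triangle inequality, the trip has length at most

$$2\Big(\sum_{i=1}^md(z_{i-1},z_i)+16\sum_{i=1}^mr_{c_i}\Big). \tag{6}$$

We must bound the first sum without charging the same portion of $P_\omega$ to many owners.

*Overlapping intervals.* Fix $\omega$. For each open $e$ with $\omega\in\Omega_e$, let

$$I_e=[\theta_e(\omega,0),\theta_e(\omega,r_e)].$$

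These intervals have distinct left endpoints, and $P_\omega(I_e)\subseteq B(e,r_e)$. If $I_{e'}$ starts in $I_e$ and $e'\ne e$, then $d(e,e')\le r_e<\rho_e$. By (3), $e$ precedes $e'$, and so

$$r_{e'}\le\rho_{e'}/8\le r_e/8. \tag{7}$$

Let $N_b$ be the union of the intervals $I_e$ whose sites were opened after $b$. The *leader* of a connected component $J$ of $N_b$ is the site whose interval starts first in $J$. We need four facts.

(i) The sets $I_b\setminus N_b$ are pairwise disjoint as $b$ varies. This follows from the definition of $N_b$.

(ii) If $e$ leads $J$, then $P_\omega(J)\subseteq B(e,8r_e/7)$, so $P_\omega(J)$ has diameter at most $3r_e$. Indeed, every other interval in $J$ starts in an earlier-starting interval of $J$. It is therefore reached from $I_e$ by a chain along which the radii decrease as in (7).

(iii) A site $e$ leads a component of $N_b$ that meets $I_b$ for at most one $b$. To see this, note that $N_b$ cannot contain the left endpoint of $I_b$, by (7) and the order of opening. Hence any such component starts in $I_b$. Suppose that $e$ is such a leader for both $b$ and $b'$, with $b'$ opened later. Then $I_{b'}\subseteq N_b$ contains the start of $I_e$ and starts earlier. This contradicts the leadership of $e$ in $N_b$.

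(iv) If $i\ge1$ and $\theta_i$ lies in a component of $N_b$ with leader $e$, then $r_e\le2r_{c_i}$. By (ii), the marker $(b,\omega,s_{c_i})$ lies in $B(e,4r_e)$. It was created before $e$ opened, so it is dead after that opening. It was live when $c_i$ made its final record at scale $2r_{c_i}$. Thus, $e$ opened after that record was made.

*Summation.* Bound $d(z_{i-1},z_i)$ by following $P_\omega$ outside $N_b$ and shortcutting every component of $N_b$ that meets $[\theta_{i-1},\theta_i]$. A component strictly inside this interval costs at most $3r_e$ and occurs for only one $i$. By (iv), a component containing $\theta_i$ costs at most $6r_{c_i}$ in each of the two adjacent intervals. No component contains $\theta_0$. Therefore,

$$\sum_id(z_{i-1},z_i)\le|I_b\setminus N_b|+3\sum_{e}r_e+12\sum_ir_{c_i},$$

where $e$ ranges over the leaders of components that meet $I_b$.

Substitute this into (6), sum over $b$, and integrate with weight $16\,d\omega$. By (i) and (iii), the cost is at most

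$$32\Big(X+3R+\frac{28}{16}\sum_{c\text{ recorded}}r_cp_c\Big).$$

Including the children without records gives at most $32X+152R$. By Lemma 2, this is at most $336X+10D$. ∎

### A.3 Balanced halving

Consider an aligned block of $m$ rounds. A site $c\ne o$ is *pending* if $\tau_c\le m$. A *plan* for the block is a multiset of walks on the sites, called *legs*, with the following properties.

- Each leg has an owner $b$, which is the root or a pending site. Each end of the leg is $b$ or a pending child of $b$. If both ends are children, the first has strictly lower rank than the last.
- Among the legs owned by the parent of a pending site $c$, exactly $m/\tau_c$ start at $c$ and exactly $m/\tau_c$ end at $c$.

The arcs of Lemma 3 form a plan for $m=H$. We process a plan of total length $L$ as follows.

*Splicing.* Eliminate the sites with $\tau_c=m$ in reverse site order. When $c$ is reached, it has no pending children, because its children follow it in that order. All legs owned by $c$ are therefore closed walks at $c$.

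Concatenate the parent's unique leg ending at $c$, these closed walks, and the parent's unique leg starting at $c$. The two parent legs are distinct by the rank condition, and their concatenation still satisfies that condition. The total length is unchanged, and $c$ is now an interior site of a leg.

If $m=1$, all remaining legs are closed at $o$. Their concatenation is the tour for this round.

*Pairing.* If $m>1$, then $m/\tau_c$ is even for each remaining pending site $c$. Pair the parent's legs that end at $c$, and separately pair those that start at $c$.

Form a graph whose vertices are legs and whose edges are these pairs. Its components are paths and cycles. Each cycle is even, because it alternates between pairs of starts and pairs of ends. Color the graph properly in red and blue, naming the colors so that red has length at most $L/2$.

*Balancing.* If red has length exactly $L/2$, no adjustment is needed. Otherwise, list the legs component by component, in path or cycle order, and flip their colors one at a time. Flipping all legs would exchange the colors. Hence there is a first flip after which red has length $L/2+\sigma$ with $\sigma\ge0$. Stop there.

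The last flipped leg $g$ is now red, and $\sigma\le|g|$. At most two pairs are monochromatic, because only one component is partly flipped.

Remove from $g$ all interior sites that occur within arc length $\sigma$ of its start. Join them, in the same order, into a new blue leg that is owned by $o$ and closed at $o$. This leg has length at most $\sigma+2D$. The shortened leg $g$ keeps its ends and has length at most $|g|-\sigma+D$. Each color now has length at most $L/2+2D$.

*Repairing.* Consider a monochromatic pair of legs that end at $c$ and have owner $b$. Extend one of them from $c$ to $b$, and give the other color a new leg $b\to c$ owned by $b$. Treat a monochromatic pair of starts symmetrically. Each repair adds at most $D$ to each color.

Each color is now a plan for $m/2$ rounds, of length at most $L/2+4D$. Assign the colors to the two halves of the block and recurse.

No operation loses an interior site. Since $c$ becomes interior in every aligned block of $\tau_c$ rounds, it is visited in each such block. By the length recurrence, Lemma 3, and (4), every final tour has length at most

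$$336X+10D+8D\le672\Lambda_o(\mathbf p)+18D.$$

Capping the periods increased $\Lambda_o$ by at most $2D$, since it suffices to add a round trip from $o$ to each site at rate $1/H$. This proves the length bound in Theorem 1.

### A.4 Running time

There are polynomially many distinct tours $P_\omega$, and the sets $\Omega_c$ can be chosen as unions of polynomially many rational intervals. In $\ell_\infty^C$, the distance from a site is piecewise linear along each tour. Marker locations are therefore piecewise linear in $s$, with polynomially many rational pieces.

A ball meets each piece in an interval, and there are at most $C$ openings. Each test in Algorithm 1 thus maximizes step functions with polynomially many breakpoints. There are $O(C\log C)$ tests. The transportation problems have polynomial size, and the halving procedure makes $H-1$ splits, starting from at most $2CH$ arcs. ∎

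## Appendix B: Proof of Theorem 2

Fix a trajectory and horizons that witness average feasibility. Divide time into slots of length $\ell$. Let $n_c(T)$ count the slots that meet $[0,T]$ and contain a visit to $c$. The rest of $[0,T]$ consists of at most $n_c(T)+1$ intervals without visits. By Cauchy–Schwarz,

$$\int_0^TA_c\ge\frac{(T-\ell n_c(T))_+^2}{2(n_c(T)+1)}.$$

Pass to a subsequence of the horizons on which $n_c(T)/T\to\gamma_c$ for every $c$. Then $1-2\ell\gamma_c\le(1-\ell\gamma_c)^2\le2a_c\gamma_c$, so

$$\gamma_c\ge\frac1{2(a_c+\ell)}. \tag{8}$$

Take $\ell=D$. For each vehicle and slot, list the visited sites in order of one chosen visit to each. By (1), this path has length at most $D$. Closing it through $o$ gives length at most $3D$.

Summing these closed walks and dividing by $T$ gives a feasible circulation for the rates $n_c(T)/T$. In the limit, $\Lambda_o(\boldsymbol\gamma)\le3U$. Together with (8), this proves (5).

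For the converse, let $\tau_c$ be the least power of two with $\tau_c\ge(a_c+D)/D$. Then $\Lambda_o(1/\boldsymbol\tau)\le6UD$, and Theorem 1 gives tours of length at most $5600UD$. Cut each tour into $V$ pieces of equal length, and close the sites of each piece through $o$. Every piece can be flown in a round of duration $5602(U/V)D$.

The age of $c$ never exceeds $2\tau_c$ rounds. Since $\tau_cD<2(a_c+D)$, it is at most $22408(U/V)(a_c+D)$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

### C.1 Deadlines for one ACV

If $\mathbf a$ is deadline-feasible, every site is visited at arbitrarily late times. By (1), $a_c\ge2\max_bd(b,c)\ge D$. By Theorem 2, the vector $\mathbf p=1/(2\mathbf a)$ therefore belongs to

$$\mathcal P=\{\mathbf p:\ 0<\mathbf p\le1/D,\ \Lambda_o(\mathbf p)\le6\}. \tag{9}$$

Conversely, for every $\mathbf p\in\mathcal P$, Theorem 2 applied to $1/\mathbf p$ gives $A_c(t)\le46000/p_c$. Testing membership in (9) proves Theorem 3(a).

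### C.2 Averages for one ACV

Let $o$ minimize $a_c$, and put $\ell=a_o$ and $\ell_k=2^k\ell$. Partition the other sites into

$$\mathcal C_0=\{c\ne o:d(o,c)\le4\ell\},\qquad\mathcal C_k=\{c:2\ell_k<d(o,c)\le4\ell_k\}\quad(k\ge1).$$

Ignore empty classes. Let $\Lambda_k$ be the value of (2) on $\mathcal C_k\cup\{o\}$ with rates $1/a_c$. The algorithm tests whether

$$\sum_k\ell_k\Lambda_k\le108\ell. \tag{10}$$

*Necessity.* Suppose $\mathbf a$ is average-feasible. Once both $o$ and $c$ have been visited, (1) gives $A_o(t)+A_c(t)\ge d(o,c)$. Hence $d(o,c)\le2a_c$, and $\ell_k\le a_c$ for every $c\in\mathcal C_k$, including $k=0$.

For each $k$, use slots of length $\ell_k$. Let $\nu_k$ be the limiting number per unit time of slots that contain a visit to $\mathcal C_k$, along a common subsequence of the horizons. Each such slot gives a tour on $\mathcal C_k\cup\{o\}$ of length at most $9\ell_k$. By (8), these tours visit $c$ at rate at least $1/(4a_c)$. Thus,

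$$\Lambda_k\le36\ell_k\nu_k.$$

Clearly, $\nu_0\le1/\ell$. For $k\ge1$, (1) implies that $A_o(t)\ge\ell_k$ throughout each counted slot that begins after the first visit to $o$. At any such time, the values $\ell_k$ not exceeding $A_o(t)$ sum to at most $2A_o(t)$. Averaging over time gives $\sum_{k\ge1}\nu_k\ell_k^2\le2\ell$. This proves (10).

*Construction.* Assume (10). Put $\delta_0=\ell$. For $k\ge1$, let $\delta_k$ be the largest number of the form $2^j\ell$, $j\in\mathbb Z$, not exceeding $\ell_k/\Lambda_k$. Max-flow min-cut gives $\Lambda_k\ge d(o,c)/a_c$ for $c\in\mathcal C_k$. It follows that

$$\delta_k\le a_c\quad(c\in\mathcal C_k),\qquad\delta_k\Lambda_k\le108\ell_k,\qquad\sum_k\frac{\ell_k^2}{\delta_k}\le217\ell. \tag{11}$$

For $c\in\mathcal C_k$, let $\tau_c$ be the least power of two with $\tau_c\ge a_c/\delta_k$. The set $\mathcal C_k\cup\{o\}$ has diameter at most $8\ell_k$. Theorem 1 gives a cyclic list of tours for this class, each of length at most $K_0\ell_k$, where $K_0=700\cdot124$.

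Run an auxiliary clock that advances only while the ACV hovers at $o$. Whenever this clock reaches a multiple of $\delta_k$, fly the next tour of class $k$. Fly simultaneous launches consecutively. The trajectory is periodic because all launch periods are power-of-two multiples of $\ell$.

*Analysis.* Fix $c\in\mathcal C_k$ and put $g=\tau_c\delta_k$, so that $\ell\le g<2a_c$. For $c=o$, put $g=\ell$. Partition the auxiliary clock into aligned half-open blocks of length $g$. Site $c$ is visited in every block.

Let $Z_j\ge g$ be the real duration of block $j$. During this block, $A_c\le Z_{j-1}+Z_j$. Summing cyclically over one period gives

$$\bar A_c\le\frac{2\sum_jZ_j^2}{\sum_jZ_j}. \tag{12}$$

By (11), the classes $i$ with $\delta_i\le g$ contribute at most $K_0g\sum_i\ell_i/\delta_i\le217K_0g$ to $Z_j$.

Every other class $i$ is launched at most once per block, and in a fraction $g/\delta_i$ of the blocks. Since the $\ell_i$ are distinct powers of two times $\ell$, any subset of them satisfies $(\sum\ell_i)^2\le4\sum\ell_i^2$. The mean square of the total contribution of these classes is therefore at most

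$$4K_0^2\sum_i\frac g{\delta_i}\ell_i^2\le868K_0^2g\ell\le868K_0^2g^2.$$

The mean of $Z_j^2$ is thus $O(g^2)$. By (12), $\bar A_c=O(g)=O(a_c)$, which proves Theorem 3(b).

### C.3 Deadlines for a fleet

Repeatedly choose a remaining site $b$ with the smallest $a_b$ as a *center*. Form a group from all remaining sites within distance $Ua_b$ of it. Distinct centers satisfy

$$d(b,b')>U\min\{a_b,a_{b'}\}. \tag{13}$$

We claim that a deadline-feasible vector yields at most $U$ centers. Otherwise, list $U+1$ centers as $b_0,\dots,b_U$, in nonincreasing order of deadline. Every sufficiently late time is within $a_{b_j}$ of a visit to $b_j$.

Choose a sufficiently late visit time $t_0$ for $b_0$. Suppose that visit times $t_0,\dots,t_{j-1}$ have been chosen so that $b_i\mapsto t_i$ is $(j-1)/U$-Lipschitz. Set

$$t^*=\min_{i<j}\Big(t_i+\frac{j-1}U\,d(b_i,b_j)\Big).$$

The triangle inequality gives $|t^*-t_i|\le\frac{j-1}Ud(b_i,b_j)$ for all $i<j$. Choose a visit time $t_j$ for $b_j$ within $a_{b_j}$ of $t^*$. By (13),

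$$|t_j-t_i|<\frac jU\,d(b_i,b_j)\qquad(i<j),$$

which continues the induction. In the end, every pair satisfies $|t_i-t_j|<d(b_i,b_j)$. By (1), these visits require $U+1$ different vehicles, a contradiction.

The algorithm reports infeasibility if there are more than $U$ groups, or if (5) fails on a group with at least two sites. Otherwise, it assigns one ACV to each group. That ACV hovers if the group is a singleton, and follows Theorem 2 with $V=1$ if it is not.

The group containing $c$ has diameter at most $2Ua_c$. Hence $A_c(t)\le23000\,U(1+2U)a_c$, which proves Theorem 3(c). ∎

### C.4 Proof of Corollary 1

For the first three objectives, minimize, respectively,

$$\max_c\phi_c/p_c,\qquad\sum_c\phi_c/p_c,\qquad-\sum_c(\phi_c/W)\log p_c$$

over the set $\mathcal P$ in (9), and apply Appendix C.1. These are convex programs with polynomial-size linear constraints, and constant accuracy suffices. The rates can be kept above $1/(2CD)$ at a loss of a factor two, by averaging with the feasible constant vector $1/(CD)$.

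For the fourth objective, let $\phi_{\min}$ be the smallest weight and $d_{\min}$ the smallest nonzero distance. Every average-feasible $\mathbf a^*$ satisfies $\sum_c\phi_ca^*_c\ge\phi_{\min}d_{\min}$, because $a^*_b+a^*_c\ge d(b,c)$. A cyclic tour keeps all ages at most $CD$, so it suffices to compete with vectors that satisfy $\min_ca_c^*\le CD$.

Let $o$ minimize $a^*_c$. Let $\ell$ be the least integer power of two that is at least $\max\{a^*_o,\phi_{\min}d_{\min}/W\}$. The vector $\max\{\mathbf a^*,\ell\}$ is average-feasible, so it satisfies (10). Its objective is at most three times that of $\mathbf a^*$.

There are polynomially many choices of $(o,\ell)$. For each, minimize $\sum_c\phi_ca_c$ subject to $a_o=\ell$, $\mathbf a\ge\ell$, and (10). This is a convex program. Solve it to constant accuracy, and apply the construction of Appendix C.2 to the best solution.

For a fleet, the optimum is zero if $U\ge C$. Otherwise, it lies between $\phi_{\min}d_{\min}/U$ and $CD\max_c\phi_c$, where the lower bound follows from Appendix C.3. Starting at that lower bound, double $\xi$ until Theorem 3(c) accepts $a_c=\xi/\phi_c$. The accepted value is at most twice the optimum. ∎

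## Appendix D: Proof of Theorem 4

*Upper bounds.* Assumption 1 gives

$$\|\nabla F^t(\mathbf w^t)\|\le\eta+\sum_{u,c}\phi_{u,c}A_{u,c}(t).$$

Both upper bounds now follow from Corollary 1.

*Lower bounds.* Run the scheme on the static instance $f^t_{u,c}(\mathbf w)=\frac\beta2\|\mathbf w\|^2$, and let $\mathcal T_{u,c}$ be its visit sets. Define

$$h_{u,c}(t)=\operatorname{dist}\big(t,\mathcal T_{u,c}\cup\{0\}\big),\qquad S(t)=\sum_{u,c}\phi_{u,c}h_{u,c}(t).$$

Consider the two instances

$$f^{t,\pm}_{u,c}(\mathbf w)=\frac\beta2\|\mathbf w\|^2\pm\phi_{u,c}h_{u,c}(t)\,w_1.$$

They satisfy Assumption 1 because $h_{u,c}$ is 1-Lipschitz. They agree with the static instance at every observation, so the scheme produces the same trajectories and models on both. Their global gradients differ by a vector of norm $2S(t)$. Consequently, one of them has $\mathcal E_{\rm avg}\ge\bar S$, and one has $\mathcal E_{\max}\ge\hat S$, where

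$$\bar S=\limsup_{T\to\infty}\frac1T\int_0^TS,\qquad\hat S=\limsup_{t\to\infty}S(t)\ge\bar S.$$

Consider a maximal interval of $(0,T)$ without visits to a given site, and let its length is be $x$. The age integrates to $x^2/2$ over this interval, and $h_{u,c}$ integrates to at least $x^2/4$. Therefore,

$$\int_0^TA_{u,c}\le2\int_0^Th_{u,c}.$$

We may assume that $\bar S<\infty$. Choose horizons along which every average age converges. The limits $\mathbf a_u$ are average-feasible and satisfy

$$\sum_{u,c}\phi_{u,c}a_{u,c}\le2\bar S. \tag{14}$$

This proves the lower bound in (a).

For (b), we may assume that $\hat S<\infty$, so every site is visited at arbitrarily late times. At each sufficiently late visit to $b$, (1) gives $h_c(t)\ge d(b,c)$ for all $c$. Apply this to two sites $b,b'$ at distance $D$ and add the results:

$$2\hat S\ge\sum_c\phi_c\big(d(b,c)+d(b',c)\big)\ge D\sum_c\phi_c.$$

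By Theorem 2, the vector $23000(\mathbf a+D)$ is deadline-feasible. Combining this with (14) gives

$$G^{\max}\le23000\sum_c\phi_c(a_c+D)\le92000\,\hat S,$$

which proves the lower bound in (b). ∎
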